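# Agnostic Reinforcement Learning with Low-Rank Dynamics Is Equivalent to Two-Sample Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank dynamics alone do not make agnostic reinforcement learning (RL) tractable: competing with a policy class $\Pi$ can take exponentially many episodes. Known polynomial guarantees for general classes assume realizability or resets, or pay at least linearly for the number $N$ of observations. In this work, we show that the problem is governed by two-sample testing. Any test with significance level $1/|\Pi|$ for the observation distributions yields an agnostic learner whose sample complexity is nearly linear in that of the test and polynomial in the rank and horizon. Conversely, any learner that substantially improves on brute force yields such a test. With no prior knowledge about the observations, and for $\log N\lesssim\log|\Pi|\lesssim N$, we find that the minimax sample complexity in low-rank MDPs is $N^{2/3}\log^{1/3}|\Pi|$, up to factors polynomial in $\log N$ and the remaining parameters. The upper bounds extend to history-dependent policies in observable POMDPs.

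## 1 Introduction

In RL with rich observations, the learner sees only a small part of the observation space and has to generalize. Most of the theory obtains generalization from two assumptions. The dynamics have low rank, and a given function class contains the true value function, features or decoder. The second assumption, realizability, is the harder one to justify.

Dann, Mansour, Mohri, Sekhari and Sridharan (2021) asked what remains without it. Their learner receives only a policy class $\Pi$ and competes with its best member. For time-homogeneous dynamics of rank $d$, horizon $H$ and $K$ actions, they proved that $\widetilde O(H^{4d}K^{3d}\log|\Pi|/\varepsilon^2)$ episodes suffice, and that a factor $(H/d)^{\Omega(d)}$ is necessary. They left open which further assumptions remove the exponential dependence.

Their lower bound suggests where to look. It requires the number of observations $N$ to exceed the square of the number of episodes, so that observations essentially never repeat. Tabular methods need at least $N$ samples. Between these regimes, a learner cannot decode observations or estimate their distribution, but it may notice that two distributions differ. Is that enough for RL? We show that it is, and that this ability is also necessary.

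**Our Contributions:**

- We reduce agnostic RL to two-sample testing (Theorem 1). The reduction uses the test as a black box and needs only online episodes. It allows time-inhomogeneous dynamics, and its overhead is polynomial in $d$ and $H$.
- We give the reverse reduction (Theorem 2). Prior knowledge about the observations therefore permits polynomial agnostic RL if and only if it permits polynomial two-sample testing (Corollary 2).
- Without prior knowledge, we show that $N^{2/3}\log^{1/3}|\Pi|$ episodes suffice up to polynomial factors (Corollary 1). We prove a matching lower bound at rank two (Theorem 3). Thus a learner can succeed while never seeing most observations.
- We extend the upper bounds to arbitrary finite classes of history-dependent policies (Theorem 4).

All results concern sample complexity. The algorithms are not computationally efficient, and we have not optimized the polynomial factors.

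## 2 Problem Setup

We consider episodes of length $H$, a finite state space $\mathcal S$, an observation space $\mathcal X$ of size $N$, and actions $[K]$. The first state is drawn from $\mu_1$. At step $h$ the learner sees $x_h=o_h(s_h)$, plays $a_h$, and receives a reward $r_h\in[0,1]$ with mean $r_h(s_h,a_h)$. The next state is drawn from $T_h(\cdot\mid s_h,a_h)$. The environment is unknown. It is an MDP when $x_h=s_h$.

Let $\tau_h=(x_1,a_1,\dots,x_{h-1},a_{h-1})$, and let $\mathcal T_h$ be the set of such histories. A policy specifies probabilities $\pi(a\mid\tau_h,x_h)$. It is *reactive* if they have the form $\pi_h(a\mid x_h)$. We write $V^\pi$ for its expected total reward and $\mu_h^\pi$ for the law of $s_h$. The policy $\pi^{(h)}$ follows $\pi$ before step $h$ and acts uniformly from step $h$ on.

**Assumption 1 (Low rank).** For each $h<H$, the space $\mathcal V_{h+1}=\operatorname{span}\{T_h(\cdot\mid s,a):s\in\mathcal S,a\in[K]\}$ has dimension at most $d$.

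We set $\mathcal V_1=\operatorname{span}\{\mu_1\}$. A POMDP with $d$ latent states satisfies the assumption when $s_h$ is taken to be the pair of latent state and observation.

**Prior knowledge.** The learner knows a *view* $\sigma:\mathcal X\to\mathcal Z$ into a finite set, and a family $\mathscr P$ of convex sets of distributions on $\mathcal Z$. Policies may use the whole observation. For a signed measure $v$ on the states at step $h$, let $\sigma v$ be its image under $s\mapsto\sigma(o_h(s))$.

**Assumption 2 (Informative view).** There is $\gamma\in(0,1]$ such that, for each $h\ge2$:

- (a) One set in $\mathscr P$ contains $\sigma T_{h-1}(\cdot\mid s,a)$ for all $s,a$.
- (b) $\|\sigma v\|_1\ge\gamma\|v\|_1$ for every $v\in\mathcal V_h$ of total mass zero.

We say there is *no prior knowledge* when $\sigma$ is the identity and $\mathscr P=\{\Delta(\mathcal X)\}$. In that case every MDP satisfies Assumption 2 with $\gamma=1$. For POMDPs, the assumption then reduces to the observability condition of Even-Dar et al. (2007).

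**Definition 1 (Testing complexity).** Let $m_{\mathscr P}(\alpha,\eta)$ be the least $m$ for which some randomized test has the following property. Given $m$ samples from each of two distributions $p,q$ in a common set of $\mathscr P$, it rejects with probability at most $\eta$ if $p=q$, and with probability at least $1/2$ if $\mathrm{TV}(p,q)\ge\alpha$.

**Learning objective.** Given a finite class $\Pi$ with best member $\pi^\star$, the learner must return $\widetilde\pi$ with $V^{\widetilde\pi}\ge V^{\pi^\star}-\varepsilon$, with probability at least $1-\delta$. We take $\varepsilon,\delta\in(0,1)$, and we assume $|\Pi|\ge2^{20}$ by repeating policies if necessary.

## 3 Related work

Without structure, one can run every policy in $\Pi$, or use importance sampling at a cost of $K^H$ (Kearns et al., 2000). Following Dann et al. (2021), Jia et al. (2023) obtained guarantees by restricting the policy class. Krishnamurthy et al. (2025) and Li (2026) studied resets, and the former gave a polynomial bound for Block MDPs with both a local simulator and an exploratory reset distribution. We allow any finite class and use no resets.

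Assumption 1 is the usual low-rank condition. It is incomparable with that of Dann et al., who require time-homogeneity but let the subspace depend on the policy. A common subspace is needed for sublinear bounds. To see this, take a binary tree of depth $k$ with one rewarding leaf. Let each policy follow one path and move to a sink from all other nodes. Each policy induces a matrix of rank at most $k+1$, yet learning takes $\Omega(2^k)=\Omega(N)$ episodes.

Under realizability, low-rank MDPs are polynomially learnable (Jiang et al., 2017; Agarwal et al., 2020). The algorithms closest to ours are those of Golowich et al. (2022) and Huang et al. (2023), which build barycentric spanners from *estimated* distributions. Jedra et al. (2023) study Block MDPs without a decoder class and show that accurate decoding needs more than linearly many transitions in $N$. Guarantees for tabular observable POMDPs, such as that of Liu et al. (2022), are also at least linear in $N$. We know of no earlier bound for general classes that is sublinear in $N$ and polynomial in $d$ and $H$ without realizability or resets.

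Two-sample tests are a classical way to merge states when learning deterministic probabilistic automata (Clark and Thollard, 2004). Chen et al. (2023) used uniformity testing in lower bounds for revealing POMDPs. The exponent $2/3$ comes from closeness testing (Batu et al., 2013; Valiant, 2011). The only specialized result we use without proof is the following.

**Fact 1 (Diakonikolas et al., 2021, Theorem 1.2).** For distributions on $N$ points, one can distinguish $p=q$ from $\mathrm{TV}(p,q)\ge\alpha$, with both error probabilities at most $\eta$, using
$$O\Big(\frac{N^{2/3}\log^{1/3}(1/\eta)}{\alpha^{4/3}}+\frac{\sqrt{N\log(1/\eta)}+\log(1/\eta)}{\alpha^2}\Big)\ \text{ samples.}$$

## 4 Upper bound

In this section $\Pi$ is reactive. The algorithm keeps a pool of policies that it has run. To evaluate another policy, it guesses that policy's state distributions as linear combinations of those in the pool. It then checks the guess one transition at a time, using two-sample tests.

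**Relations.** A *probe* at step $h$ is a pair $(\rho,g)$ of a policy and a function $g:\mathcal T_h\to\mathbb R$. Its *measure* is $\mathbb E^\rho[g(\tau_h)\delta_{s_h}]\in\mathcal V_h$, where $\delta_s$ is the point mass at $s$. A *relation* is a finite list of probes at one step $h\ge2$. Its measure is the sum of their measures, and its *weight* is the sum of the norms $\|g\|_\infty$.

Algorithm 2 tests whether the measure of a relation vanishes. Given $\alpha\in(0,1)$ and an integer $\ell\ge32$, set
$$m=\max\{m_{\mathscr P}(\alpha,1/|\Pi|),\lceil1/\alpha\rceil\},\qquad n_0=8m\ell+\lceil32\alpha^{-2}(\ell+\ln|\Pi|)\rceil.$$
Also set $\kappa=1/(33m)$ and $\Gamma=\kappa\mathbb Z\cap[-2,2]$.

**Certificates.** A *certificate* for $\pi$ consists of lists $I_1,\dots,I_H$. Each list contains at most $d$ pairs $(c,\rho)$, with $c\in\Gamma$ and $\rho$ in the pool. We fix $I_1=\{(1,\pi_0)\}$, where $\pi_0$ is the first pool policy. The certificate proposes $\widehat\mu_h=\sum_{I_h}c\,\mu_h^\rho$ as the law of $s_h$ under $\pi$.

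Let $T_h^\pi$ be the transition operator induced by $\pi$. The flow error
$$v_{h+1}=T_h^\pi\widehat\mu_h-\widehat\mu_{h+1}$$
is the measure of a relation of weight at most $W=4dK$. Its probes are $(\rho^{(h)},cK\pi_h(a_h\mid x_h))$ for $(c,\rho)\in I_h$ and $(\rho^{(h+1)},-c)$ for $(c,\rho)\in I_{h+1}$.

A certificate is *accepted* if Algorithm 2 accepts all $H-1$ of its relations. Writing $\widehat{\mathbb E}$ for an empirical mean, its *predicted value* is
$$\sum_{h=1}^H\sum_{(c,\rho)\in I_h}cK\,\widehat{\mathbb E}^{\rho^{(h)}}[\pi_h(a_h\mid x_h)\,r_h].$$

> **Algorithm 1: Policy search by testing**
>
> Choose any $\pi_0\in\Pi$. For $t=1,\dots,R$, with pool $\{\pi_0,\dots,\pi_{t-1}\}$:
>
> 1. Collect $n_0$ fresh episodes of $\rho^{(h)}$ for every pool policy $\rho$ and every $h\le H$.
> 2. Let the *score* of $\pi\in\Pi$ be the smallest predicted value of an accepted certificate for $\pi$, or $+\infty$ if there is none.
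> 3. Let $\pi_t$ be a policy with the largest score.
>
> Estimate each $V^{\pi_t}$ to accuracy $\varepsilon/4$ by running $\pi_t$. Return the policy with the best estimate.

> **Algorithm 2: Zero test** for a relation $(\rho_k,g_k)_k$ of weight at most $W$
>
> 1. Discard probes with $g_k=0$, and accept if none remain. Choose probabilities $\lambda_k\propto\|g_k\|_\infty$.
> 2. Repeat $n_0$ times: draw $k\sim\lambda$, take an episode of $\rho_k$ not yet used in this call, and set $G=g_k(\tau_h)/(W\lambda_k)$. Put $\sigma(x_h)$ in the first sample with probability $(2+G)/4$, and otherwise in the second.
> 3. Reject if either sample has fewer than $m\ell$ points, or if the average of $G$ exceeds $2\alpha$ in absolute value.
> 4. Run the two-sample test on $\ell$ disjoint pairs of batches of size $m$. Accept if fewer than $\ell/4$ runs reject.

**Theorem 1 (Main Theorem).** Suppose Assumptions 1 and 2 hold and $\Pi$ is reactive. Let $\alpha=\gamma\varepsilon/(160dKH^2)$. With $R$ and $\ell$ as in Appendix A.3, Algorithm 1 returns $\widetilde\pi$ with $V^{\widetilde\pi}\ge V^{\pi^\star}-\varepsilon$, with probability at least $1-\delta$, after
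$$\widetilde O\Big(d^3H^3\Big(m_{\mathscr P}(\alpha,1/|\Pi|)+\frac{\log|\Pi|}{\alpha^2}\Big)\Big)$$
episodes. Here $\widetilde O$ hides a polynomial in $\log(dHm/\delta)$.

Combining the theorem with Fact 1 gives a bound that needs only low rank.

**Corollary 1 (No prior knowledge).** In every rank-$d$ MDP with $N$ states, the learner can compete with any reactive class $\Pi$ using
$$\widetilde O\big(N^{2/3}\log^{1/3}|\Pi|+\log|\Pi|\big)\cdot\operatorname{poly}(d,H,K,1/\varepsilon)\ \text{ episodes.}$$

Realizability is another way to obtain a test. Consider a Block MDP with $d$ latent states and a realizable decoder class $\Phi$. The distance between two mixtures of its emissions is attained on one of $2^d|\Phi|$ known sets. Comparing frequencies on these sets gives $m_{\mathscr P}(\alpha,\eta)=O((d+\log(|\Phi|/\eta))/\alpha^2)$.

The main difficulty in Theorem 1 is that a test promises nothing about distributions that are close but unequal. Requiring constant tolerance would raise its cost to order $N/\log N$ (Valiant and Valiant, 2011). The first lemma shows that Algorithm 2 has tolerance of order $1/m$, even at a very small significance level.

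**Lemma 1 (Zero test).** Consider a relation with weight at most $W$ and measure $v$.

- (a) If $\|v\|_1\le W/(22m)$, it is rejected with probability at most $2e^{-\ell/8}/|\Pi|$.
- (b) If $\|v\|_1\ge5W\alpha/\gamma$, it is accepted with probability at most $2e^{-\ell/8}$.

Such a small tolerance costs only a logarithm in the number of rounds. Say that $v$ is *covered* by a set $A$ if it lies within $\ell_1$ distance $3d\kappa$ of a combination of at most $d$ elements of $A$ with coefficients in $\Gamma$. The next lemma adapts the determinant argument of Awerbuch and Kleinberg (2008).

**Lemma 2 (Covering).** Let $A_1,A_2,\dots$ be finite subsets of the $\ell_1$ unit ball of a space of dimension at most $d$. For all but at most $d\log_2(1/\kappa)$ indices $t$, every element of $A_t$ is covered by $A_1\cup\dots\cup A_{t-1}$.

By Lemma 1(b), every accepted certificate for $\pi^\star$ is accurate, so its score is at least about $V^{\pi^\star}$. By Lemma 2, some selected policy has all its state distributions covered by the pool. By Lemma 1(a), the corresponding certificate is accepted, so that policy's score is at most about its true value. It is therefore nearly optimal. Searching over whole certificates matters here: it keeps the correct coefficients among the candidates, whatever the test says about slightly incorrect ones. The proofs are in Appendix A.

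## 5 Lower Bound

We now show that testing is necessary, at the same significance level as in Theorem 1.

**Theorem 2 (Learning implies testing).** Let $\mathscr P$ be any family, and let $\gamma\in(0,1]$, $H\ge1$ and $D\ge48$. There are an observation space, a view and a class $\Pi$ of $2^D$ reactive policies on two actions with the following property. Suppose an algorithm uses $n$ episodes and succeeds with $\varepsilon=\delta=1/4$ in every MDP satisfying Assumptions 1 and 2 with $d=2$. Then
$$n+1\ge\frac1{49H}\min\Big\{m_{\mathscr P}(\gamma,1/|\Pi|),\ |\Pi|^{1/12},\ (4/3)^H\Big\}.$$

The last two terms reflect the two methods that need no structure, namely running every policy and importance sampling.

**Corollary 2 (Equivalence).** For a sequence of families $\mathscr P_k$, the following are equivalent.

- (i) Under Assumptions 1 and 2, every reactive class is learnable, for every view, with $\operatorname{poly}(k,d,H,K,1/\gamma,1/\varepsilon,\log(|\Pi|/\delta))$ episodes.
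- (ii) $m_{\mathscr P_k}(\alpha,1/16)\le\operatorname{poly}(k,1/\alpha)$.

*Proof.* For odd $r$, a majority of $r$ tests of level $1/16$ has level at most $2^{-r}$ and power at least $1/2$. Hence (ii) implies (i) by Theorem 1. Conversely, apply Theorem 2 with $H=D=\lceil C\log(2k/\gamma)\rceil$. For a large constant $C$, the last two terms of the minimum exceed $49H(n+1)$, so the first term is polynomially bounded. ∎

Theorem 2 attaches extra coordinates to the observations. A more careful construction avoids them and shows that both exponents in Corollary 1 are optimal.

**Theorem 3 (Lower bound with $N$ states).** Let $N$ be sufficiently large, $H=\lceil8\ln N\rceil$, and $144\ln N\le D\le N$. There is a class $\Pi$ of $2^D$ reactive policies on $N$ states and two actions with the following property. Any algorithm that succeeds with $\varepsilon=\delta=1/4$ in every MDP of rank at most two needs
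$$\Omega\big((N/\log N)^{2/3}\log^{1/3}|\Pi|\big)\ \text{ episodes.}$$

Both theorems hold even when $\Pi$ contains an optimal policy and the learner may return any policy. Appending the step to the observation makes the instances time-homogeneous, with rank at most $2H$.

The instances are contextual combination locks, as in Krishnamurthy et al. (2016) and Dann et al. (2021). Observations come from $p$ while the agent follows a secret policy, and from $q$ after a mistake. If $p=q$, observations reveal nothing about the secret, so the learner correlates with it only with probability $|\Pi|^{-\Omega(1)}$. If $p$ and $q$ are far apart, a successful learner must correlate with it. Watching for this correlation is a two-sample test. The proofs are in Appendix B.

## 6 Policies with memory

A history-dependent policy is not summarized by $\mu_h^\pi$, because its future depends on the joint law of $(\tau_h,s_h)$. These joint laws need not lie in a low-dimensional space. Testing still suffices.

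**Theorem 4 (History-dependent policies).** Suppose Assumptions 1 and 2 hold, and let $\Pi$ be any finite class. For some $\alpha=\gamma/\operatorname{poly}(d,H,K,1/\varepsilon)$, the learning objective can be met with
$$\Big(m_{\mathscr P}(\alpha,1/|\Pi|)+\frac{\log|\Pi|}{\gamma^2}\Big)\cdot\operatorname{poly}\big(d,H,K,1/\varepsilon,\log(Nm/\delta)\big)$$
episodes. In particular, the bound of Corollary 1 holds for history-dependent classes in $\gamma$-observable POMDPs with $d$ latent states, up to a factor $\operatorname{poly}(1/\gamma)$.

We compress the history in two stages. Let $V_h^\pi(\tau,s)$ be the expected reward from step $h$ onward when the state is $s$ and $\pi$ is given $\tau$ as its past. The first stage is in the spirit of the policy emulators of Krishnamurthy et al. (2025).

**Lemma 3 (Value sketches).** For every $\pi$ and $\xi\in(0,1)$ there is a set $\mathcal W_\pi$ of sequences $w=(w_h:\mathcal T_h\to[-1,1]^d)_{h\le H}$ that does not depend on the environment and has $\log|\mathcal W_\pi|\le\operatorname{poly}(d,H,K,1/\xi,\log N)$. Under Assumption 1, there are $w\in\mathcal W_\pi$ and linear functionals $f_{h,j}$ on $\mathcal V_h$, of norm at most $H$, such that
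$$\Big|\langle V_h^\pi(\tau,\cdot),v\rangle-\sum_{j=1}^dw_{h,j}(\tau)f_{h,j}(v)\Big|\le\xi\|v\|_1\qquad\text{for all }h,\ \tau\in\mathcal T_h,\ v\in\mathcal V_h.\tag{1}$$

Call $(\pi,w)$ with $w\in\mathcal W_\pi$ a *hypothesis*, and set $w_{H+1}=0$. For $y=(x,a,j)$ with $-d\le j\le d$, define
$$F_h(\tau,y)=\begin{cases}w_{h,-j}(\tau)&j<0,\\ \pi(a\mid\tau,x)&j=0,\\ \pi(a\mid\tau,x)\,w_{h+1,j}(\tau,x,a)&j>0.\end{cases}$$
Give $\tau$ and $(x,a)$ their marginal laws at step $h$ under $\pi^{(h)}$, and let $j$ be uniform. For independent $\tau,\tau',y,y'$ with these laws, the *box norm* is given by
$$\|\Delta\|_\square^4=\mathbb E[\Delta(\tau,y)\Delta(\tau,y')\Delta(\tau',y)\Delta(\tau',y')].$$
This is the sum of the fourth powers of the singular values of $\Delta$, viewed as an operator between the two $L_2$ spaces.

The second stage is a form of weak regularity (Frieze and Kannan, 1999) that uses actual rows and columns of $F_h$.

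**Lemma 4 (Skeleton).** Let $\zeta\in(0,1)$, $B=\zeta^{-4}$ and $L=\lceil\zeta^{-10}\rceil$. There are $\tau^k$, $y^k$ and $\varsigma_k\in\{-1,0,1\}$, for $k\le L$, such that the functions $\omega_k=\varsigma_kF_h(\cdot,y^k)$ give a residual
$$\Delta_h(\tau,y)=F_h(\tau,y)-\frac BL\sum_{k=1}^L\omega_k(\tau)F_h(\tau^k,y)\tag{2}$$
with $\|\Delta_h\|_\square\le2\zeta$.

The error $\zeta$ may be far above the tolerance of the zero test. However, the box norm is an ordinary expectation, so we can estimate it. The next lemma then bounds the effect of the residual without any test.

**Lemma 5 (Decoupling).** For every $\Delta$, every $j$ and every $\phi:\mathcal S\times[K]\to[-1,1]$,
$$\big|\mathbb E^{\pi^{(h)}}[\Delta(\tau_h,(x_h,a_h,j))\,\phi(s_h,a_h)]\big|\le2d^2\|\Delta\|_\square.$$

The algorithm stores the measures of the residuals of the hypotheses it has run. Later certificates may use them to cancel their own compression errors. These measures also lie in $\mathcal V_h$, so Lemma 2 applies to them too. Appendix C gives the algorithm and its analysis.

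## 7 Conclusion

For low-rank dynamics, realizability can be replaced by the ability to test whether two observation distributions are equal, and that ability is necessary in the sense of Corollary 2. Without prior knowledge, this gives the rate $N^{2/3}\log^{1/3}|\Pi|$. The optimal dependence on $d$, $H$ and $\varepsilon$, and the computational cost of searching over certificates, remain open.

## A Missing proofs from Section 4

### A.1 Proof of Lemma 1

Let $\eta=1/|\Pi|$. In one draw of step 2, let $\nu$ be the law of $s_h$. We have $|G|\le1$ and $u:=\mathbb E[G\delta_{s_h}]=v/W$. Put $\bar g=\mathbb EG$. Conditional on assignment to the first or second sample, the state has law
$$p=\frac{2\nu+u}{2+\bar g}\quad\text{or}\quad q=\frac{2\nu-u}{2-\bar g},\qquad\text{so that}\qquad p-q=\frac{4(u-\bar g\nu)}{4-\bar g^2}.$$
The assignment depends only on $k$, $\tau_h$ and an independent coin. Hence $p$ and $q$ are mixtures of the distributions $T_{h-1}(\cdot\mid s,a)$, and $\sigma p,\sigma q$ lie in a common set of $\mathscr P$.

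Extend the draws to an infinite stream. The first $m\ell$ points assigned to the two sides are then independent samples from $\sigma p$ and $\sigma q$. Each side has probability at least $1/4$. By Hoeffding's inequality, some side is short after $n_0$ draws with probability at most $2e^{-n_0/32}$. The average of $G$ deviates from $\bar g$ by $\alpha$ or more with probability at most $2e^{-n_0\alpha^2/2}$. Both bounds are at most $2\eta e^{-\ell}$.

**(a)** Here $|\bar g|\le\|u\|_1\le1/(22m)\le\alpha$. Since $|u|\le\nu$ pointwise, we have $p\le9q$. Therefore
$$\chi^2(p\|q)\le8\|p-q\|_1\le\tfrac{64}3\|u\|_1\le1/m.$$
The test rejects samples from $(\sigma q,\sigma q)$ with probability at most $\eta$. By Cauchy–Schwarz, it rejects samples from $(\sigma p,\sigma q)$ with probability at most $\sqrt{\eta(1+1/m)^m}\le2\sqrt\eta$. Since $\eta\le2^{-20}$ and $\ell\ge32$, at least $\ell/4$ runs reject with probability at most
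$$2^\ell(2\sqrt\eta)^{\ell/4}\le\eta^{\ell/16}\le\eta e^{-\ell/8}.$$
Adding $4\eta e^{-\ell}$ for step 3 proves (a).

**(b)** If $|\bar g|\ge3\alpha$, step 3 rejects except with probability $2\eta e^{-\ell}$. Otherwise,
$$\|p-q\|_1\ge\|u\|_1-|\bar g|\ge2\alpha/\gamma.$$
Assumption 2(b) gives $\mathrm{TV}(\sigma p,\sigma q)\ge\alpha$, so each run rejects with probability at least $1/2$. Fewer than $\ell/4$ runs reject with probability at most $e^{-\ell/8}$. ∎

### A.2 Proof of Lemma 2

Let the dimension be $d'\le d$. Choose $b_1,\dots,b_{d'}$ in the unit ball to maximize the absolute determinant, and normalize the determinant so that this maximum is $1$. Let $J_t$ be the largest absolute determinant of a $d'$-tuple from
$$\{\kappa b_1,\dots,\kappa b_{d'}\}\cup A_1\cup\dots\cup A_{t-1}.$$
The sequence $J_t$ is nondecreasing and lies in $[\kappa^d,1]$. Thus $J_{t+1}>2J_t$ for at most $d\log_2(1/\kappa)$ indices.

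At any other index, expand $v\in A_t$ in a tuple attaining $J_t$. By Cramer's rule, its coefficients lie in $[-2,2]$. Dropping the vectors $\kappa b_i$ costs at most $2d\kappa$. Rounding the other coefficients to $\Gamma$ costs at most $d\kappa$. ∎

### A.3 Proof of Theorem 1

Set $R=\lfloor2Hd\log_2(1/\kappa)\rfloor+1$. Let $M$ bound the number of relations and empirical reward means associated with one policy in one round. We may take $M=H(1+R|\Gamma|)^{2d}+HR$. Set
$$\ell=\max\{32,\lceil8\ln(16RM/\delta)\rceil\}=\widetilde O(d).$$

Given the earlier rounds, the relations of a round are fixed and its data are fresh. By Lemma 1, Hoeffding's inequality and a union bound, the following hold in all rounds except with probability $4RMe^{-\ell/8}\le\delta/4$.

- **(E1)** For every $\pi\in\Pi$, every relation with $\|v\|_1\le W/(22m)$ is accepted.
- **(E2)** Every accepted relation for $\pi^\star$ has $\|v\|_1\le5W\alpha/\gamma$.
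- **(E3)** Every empirical mean used in a predicted value is accurate to within $\alpha$.

For reactive $\pi$, let $V_h^\pi(s)$ be its value function and $r_h^\pi(s)$ its mean reward. For any certificate, the Bellman equation gives
$$\langle V_h^\pi,\widehat\mu_h\rangle=\langle r_h^\pi,\widehat\mu_h\rangle+\langle V_{h+1}^\pi,v_{h+1}\rangle+\langle V_{h+1}^\pi,\widehat\mu_{h+1}\rangle,$$
where the last two terms are absent for $h=H$. Since $\widehat\mu_1=\mu_1$, summing over $h$ yields
$$\Big|V^\pi-\sum_h\langle r_h^\pi,\widehat\mu_h\rangle\Big|\le H\sum_{h\ge2}\|v_h\|_1.$$
If all $\|v_h\|_1\le5W\alpha/\gamma$, the right side is at most $\varepsilon/8$. By (E3), the predicted value differs from $\sum_h\langle r_h^\pi,\widehat\mu_h\rangle$ by at most $HW\alpha\le\varepsilon/8$. Such a certificate therefore predicts $V^\pi$ to within $\varepsilon/4$. By (E2), the score of $\pi^\star$ is always at least $V^{\pi^\star}-\varepsilon/4$.

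Apply Lemma 2 at each step $h$ with $A_t=\{\mu_h^{\pi_t}\}$. In some round $t\le R$, every $\mu_h^{\pi_t}$ is covered by the step-$h$ distributions of the pool. The covering combinations form a certificate with
$$\|v_h\|_1\le6d\kappa\le W/(22m)\le5W\alpha/\gamma.$$
By (E1) it is accepted. Consequently,
$$V^{\pi_t}\ge\operatorname{score}(\pi_t)-\varepsilon/4\ge\operatorname{score}(\pi^\star)-\varepsilon/4\ge V^{\pi^\star}-\varepsilon/2.$$

The final evaluation uses $O(RH^2\varepsilon^{-2}\log(R/\delta))$ episodes. Except with probability $\delta/4$, it loses at most another $\varepsilon/2$. The rounds use at most $R^2Hn_0$ episodes, which gives the stated bound. ∎

## B Lower bounds

### B.1 Lower bound construction

A *lock* is specified by a deterministic policy $\pi_\theta$, distributions $p_h,q_h$ on the states, and sets $A_h$ with $q_h(A_h)=0$. The first state is drawn from $p_1$. Step $h$ *succeeds* if $x_h\in A_h$ and $a_h=\pi_\theta(x_h)$. The next state is drawn from $p_{h+1}$ after a success, and from $q_{h+1}$ otherwise. The only reward is $1$ for succeeding at step $H$.

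A lock has rank at most two. Its reward requires success at every step, and $\pi_\theta$ is optimal.

Treat the execution of the returned policy as episode $n+1$. Put all randomness of the learner and of that policy into a seed, so that actions are determined by the seed and the past. In a *muted run*, all rewards are reported as zero. A muted run agrees with the true run until the first reward. Hence
$$\Pr(\text{some episode of the muted run succeeds at every step})\ge\mathbb EV^{\widetilde\pi}\ge\tfrac34\big(V^{\pi_\theta}-\tfrac14\big).\tag{3}$$
In both proofs below, $\theta$ is uniform on $\{0,1\}^D$.

### B.2 Proof of Theorem 2

An observation is $x=(z,j,i,b)\in\mathcal Z\times[D]\times[4^H]\times\{0,1\}$. Set $\sigma(x)=z$ and $\pi_\theta(x)=\theta_j$.

Take $p,q$ in a common set of $\mathscr P$ and a function $\chi:[4^H]\to\{0,1\}$. Under $p_h$, independently draw $z\sim p$ and uniform $j,i$, and set $b=\chi(i)$. Under $q_h$, draw $z\sim q$ and uniform $j,i$, and set $b=1-\chi(i)$. Let $A_h=\{x:b=\chi(i)\}$. If $\mathrm{TV}(p,q)\ge\gamma$, this lock satisfies Assumption 2. Its optimal value is $1$.

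Let $M=(n+1)H$, and suppose the claimed bound fails. We construct a test that uses $M$ samples from each of $p$ and $q$.

The test draws $\theta$ and simulates a muted run. It takes $z$ from the $p$-sample while all earlier actions of the episode agree with $\pi_\theta$, and otherwise from the $q$-sample. It draws $i$, $b$ and finally $j$ uniformly. Just before drawing $j$, it computes the learner's action for every possible $j$. It raises an *alarm* if these actions agree with $\theta$ in at least $3D/4$ coordinates. The test rejects if any alarm is raised.

**Level.** If $p=q$, the seed and the observations are jointly independent of $\theta$. By Hoeffding's inequality and $M\le2^{D/12}$, the rejection probability is at most $Me^{-D/8}\le|\Pi|^{-1/12}$.

**Power.** Let $\mathrm{TV}(p,q)\ge\gamma$. The simulation can be coupled to a muted run with uniformly random $\chi$, so that they agree unless an index $i$ repeats. A repeat has probability at most $M^2/4^H\le49^{-2}$. A step without an alarm succeeds with conditional probability at most $3/4$. By (3), the test rejects with probability at least
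$$\tfrac9{16}-49^{-2}-(n+1)(3/4)^H\ge\tfrac9{16}-49^{-2}-49^{-1}>\tfrac12.$$

Take a majority of $49$ independent copies. Its power is at least $1/2$. Since $D\ge48$, its level is at most $2^{49}|\Pi|^{-25/12}\le1/|\Pi|$. Thus $m_{\mathscr P}(\gamma,1/|\Pi|)\le49M$, a contradiction. ∎

### B.3 Proof of Theorem 3

We use the heavy and light elements familiar from testing lower bounds (Valiant, 2011; Diakonikolas and Kane, 2016). The additional difficulty is that the learner is adaptive and the hidden type of a state affects the next layer.

Partition $[N]$ into $D$ nonempty blocks of size at most $2N/D$, and let $\pi_\theta$ play $\theta_j$ on block $j$. Set
$$\lambda=\frac1{200}\Big(\frac D{NH^2}\Big)^{1/3},\qquad\beta=\frac\lambda{40H}.$$
It suffices to derive a contradiction from $n+1\le\lambda N/4$.

**The instances.** Independently for each layer $h$ and state $x$, draw a type:

| Type | Probability | Weights |
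|---|---|---|
| heavy | $\beta$ | $(1,1)$ |
| good | $(1-\beta)/2$ | $(2\lambda,0)$ |
| bad | $(1-\beta)/2$ | $(0,2\lambda)$ |

Let $p_h$ and $q_h$ be the normalized first and second weights, and let $A_h$ be the set of good states. Call the types *regular* if every layer has at least $N/4$ good and $N/4$ bad states. This has probability $1-o(1)$. For regular types, $1-p_h(A_h)$ is at most $2/(\lambda N)$ times the number of heavy states in layer $h$. Therefore
$$\mathbb E[V^{\pi_\theta}\mathbf 1_{\rm regular}]\ge1-2H\beta/\lambda-o(1)=0.95-o(1).\tag{4}$$

Generate the muted run from two lists per layer. Each state appears in the two lists independent Poisson numbers of times, with means equal to its weights, and each list is randomly ordered. Given the types and list lengths, the entries are independent draws from $p_h$ and $q_h$.

Perform the run only if all lists have length at least $n+1$. For regular types, each length is Poisson with mean at least $\lambda N/2$, so this fails with probability $o(1)$. Call the resulting joint law $\mathbb P$.

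Before each state is drawn, consider the action the learner would take at each of the $N$ states. Raise an *alarm* if these actions agree with $\pi_\theta$ on at least $2N/3$ states. Let $E$ be the event that the run is performed and raises an alarm.

**Step 1: $\mathbb P(E)\ge1/2$.** Before a draw in layer $h$, condition on $\theta$, the seed, regular type counts, the list lengths, the past, and the types of the states already visited in each layer. The types of the unvisited states in layer $h$ are exchangeable. Each unvisited state is therefore drawn with probability at most $1/(N-n)$. Each previously visited good state is drawn with probability at most $4/N$.

Since $n\le N/800$, a step without an alarm succeeds with conditional probability at most
$$\frac{4n}N+\frac{2N/3}{N-n}\le\frac34.$$
By (3) and (4), for large $N$,
$$\mathbb P(E)\ge\tfrac34(0.95-0.25)-(n+1)(3/4)^H-o(1)\ge\tfrac12.$$

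**Step 2: a reference law.** Under $\mathbb Q$, generate the lists from independent *null weights*, equal to $(1,1)$ with probability $\beta$ and $(\lambda,\lambda)$ otherwise. Then draw each layer's types from their $\mathbb P$-conditional law given its lists. Perform the run as before. We claim that $\mathbb Q(E)\le e^{-D/72}$.

Condition on the null weights and on list lengths that are all at least $n+1$. Both lists in layer $h$ now consist of independent draws from one distribution $\nu_h$. Let run $k$ use the lists in layers $h\le k$, and fresh draws from $\nu_h$ in layers $h>k$. Run $H$ is the original run.

Run $k$ never uses the types in layer $k$, because rewards are muted and no list is selected in layer $k+1$. Given $\theta$, the seed and all other layers, every entry read in layer $k$ is thus a fresh draw from $\nu_k$. Runs $k$ and $k-1$ therefore give the same joint law of $\theta$, seed and observations.

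In run $0$, the seed and observations are jointly independent of $\theta$. The squared block sizes sum to at most $2N^2/D$, so Hoeffding's inequality bounds the probability of each alarm by $e^{-D/36}$. Hence $\mathbb Q(E)\le N^2e^{-D/36}\le e^{-D/72}$.

**Step 3: comparing the laws.** The two laws agree conditionally on the number of occurrences of each state in each list. Let $P$ and $Q$ be the laws of the count pair $(a,b)$ of one state in one layer, and put $k=a+b$. Then
$$P(a,b)-Q(a,b)=(1-\beta)e^{-2\lambda}\frac{(2\lambda)^k}{k!}\,t_{a,b},\qquad t_{a,b}=\frac{\mathbf 1_{a=0}+\mathbf 1_{b=0}}2-2^{-k}\binom ka.$$
We have $t_{a,b}=0$ for $k\le1$. For each $k\ge2$, the bounds $|t_{a,b}|\le1/2$ and $\sum_{a+b=k}|t_{a,b}|\le2$ give $\sum_{a+b=k}t_{a,b}^2\le1$. The heavy type gives $Q(a,b)\ge\beta e^{-2}/k!$. It follows that
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le HN\,\chi^2(P\|Q)\le\frac{HNe^2}\beta\sum_{k\ge2}\frac{(2\lambda)^{2k}}{k!}\le640e^2H^2N\lambda^3<\frac D{1000}.$$
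On the other hand, data processing gives
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\mathbb P(E)\ln\frac1{\mathbb Q(E)}-\ln2\ge\frac D{144}-\ln2.$$
These bounds contradict each other for large $N$. ∎

## C Missing proofs from Section 6

### C.1 Proof of Lemma 3

Choose a basis $b_{h,j}$ of $\mathcal V_h$ as in Appendix A.2. Its vectors have norm $1$. By Cramer's rule, its coordinate functionals $b_{h,j}^*$ have norm at most $1$. If the dimension is below $d$, set the remaining coordinates to zero.

Let $\xi'=\xi/(dH)$. Starting from $u_{H+1}=0$, we construct $u_h:\mathcal T_h\to\mathbb R^d$ backward so that
$$\Big|\sum_ju_{h,j}(\tau)b_{h,j}^*(v)-\langle V_h^\pi(\tau,\cdot),v\rangle\Big|\le(H-h+1)\xi'\|v\|_1\qquad(v\in\mathcal V_h).\tag{5}$$
Given $u_{h+1}$, write $x=o_h(s)$ and define
$$U(\tau,s)=\sum_a\pi(a\mid\tau,x)\Big[r_h(s,a)+\sum_iu_{h+1,i}(\tau,x,a)\,b_{h+1,i}^*\big(T_h(\cdot\mid s,a)\big)\Big].$$
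The inner sum is absent for $h=H$. By induction, $|U-V_h^\pi|\le(H-h)\xi'$, and both $|U|$ and $|u_{h+1,i}|$ are at most $2H$.

The function $U(\cdot,s)$ depends on $s$ only through a *record* consisting of $x$ and $K(d+1)$ numbers in $[-1,1]$. Rounding these numbers to multiples of $\xi'/(6d^2H)$ changes $U$ by at most $\xi'/(2d)$.

Sample states from $|b_{h,j}|$ and attach the signs of $b_{h,j}$. There are at most $(NK)^H$ histories. By Hoeffding's inequality and a union bound, some sample of size $O(d^2H^3\log(2NK)/\xi'^2)$ has a signed average of $U(\tau,\cdot)$ within $\xi'/(2d)$ of $\langle U(\tau,\cdot),b_{h,j}\rangle$ for every $\tau$. Let $u_{h,j}(\tau)$ be this average, computed from the rounded records. The coordinate errors sum to at most $\xi'$, which proves (5).

By (5), $u_{h,j}(\tau)$ is within $\xi/d$ of $\langle V_h^\pi(\tau,\cdot),b_{h,j}\rangle\in[-H,H]$. Let $w_{h,j}$ be $u_{h,j}/H$ clipped to $[-1,1]$, and let $f_{h,j}=Hb_{h,j}^*$. Then (1) holds.

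Finally, let $\mathcal W_\pi$ contain the sequences produced by all possible choices of the signed, rounded records. Each choice has a description of polynomial length. ∎

### C.2 Proof of Lemma 4

View $F=F_h$ as an operator with singular values $\lambda_i$. Since $|F|\le1$, we have $\sum_i\lambda_i^2\le1$. Let $G$ be its pseudoinverse restricted to singular values at least $\zeta^2$. Then
$$\|F-FGF\|_\square^4=\sum_{\lambda_i<\zeta^2}\lambda_i^4\le\zeta^4,\qquad\|G\|_{\rm HS}^2=\sum_{\lambda_i\ge\zeta^2}\lambda_i^{-2}\le\zeta^{-8}.$$
In particular, the kernel of $G$ satisfies $\mathbb E|G(y',\tau')|\le B$. Also,
$$(FGF)(\tau,y)=\mathbb E_{y',\tau'}[F(\tau,y')\,G(y',\tau')\,F(\tau',y)].$$
Hence $FGF$ is a convex combination of the kernels $B\varsigma F(\cdot,y')F(\tau',\cdot)$ with $\varsigma\in\{-1,0,1\}$. Each has Hilbert–Schmidt norm at most $B$.

As in Maurey's sampling argument, an average of $L$ independent draws from this combination has expected squared Hilbert–Schmidt error at most $B^2/L\le\zeta^2$. Choose draws achieving this bound. The box norm is at most the Hilbert–Schmidt norm, so the triangle inequality completes the proof. ∎

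### C.3 Proof of Lemma 5

Consider the density of the joint law of $\tau_h$ and $(s_h,a_h)$ with respect to the product of their marginals. Since $a_h$ is uniform, it equals $\Pr(s_h=s\mid\tau_h=\tau)/\mu_h^\pi(s)$. It has rank at most $d$, because the conditional laws of $s_h$ lie in $\mathcal V_h$. Its singular values are at most $1$, because it is the kernel of a conditional expectation.

Write this density as $\sum_{i\le d}\lambda_iu_i(\tau)v_i(s,a)$, with $0\le\lambda_i\le1$ and unit vectors $u_i,v_i$ in $L_2$. For each $i$, the function $\mathbb E[v_i\phi\mid x_h,a_h]$ has $L_2$ norm at most $1$. The expectation in the lemma is therefore at most $d$ times the operator norm of $\Delta$ with $j$ held fixed. Since $j$ is uniform on $2d+1$ values, that norm is at most $\sqrt{2d+1}\,\|\Delta\|_{\rm op}\le2d\|\Delta\|_\square$. ∎

### C.4 Proof of Theorem 4

Set $\zeta=\varepsilon/(600Kd^4H^2)$, take $B$ and $L$ from Lemma 4, and set
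$$\xi=\frac\varepsilon{125BdH},\qquad W=12BdK,\qquad\alpha=\frac{\gamma\varepsilon}{125WdH^2}.$$
Define $m,\kappa,\Gamma,R$ as before. We run Algorithm 1 over hypotheses $(\pi,w)$, with the following pool and certificates.

**The pool.** After selecting $(\pi,w)$, find a skeleton for each $h\ge2$ by minimizing an empirical estimate of $\|\Delta_h\|_\square^4$ over all choices of $(\tau^k,y^k,\varsigma_k)_{k\le L}$. The logarithm of the number of choices is polynomial, and $|\Delta_h|\le2B$. Polynomially many fresh episodes of $\pi^{(h)}$, used in groups of four, therefore give uniform accuracy $\zeta^4$.

By Lemma 4, except with probability $\delta/4$, all selected skeletons have $\|\Delta_h\|_\square\le3\zeta$. We work on this event, and set $\Delta_1=0$.

For each $h\ge2$, add two kinds of objects to the pool.

- The *sources* are the probes $(\pi^{(h)},\omega_k)$ for $k\le L$. Denote their measures by $v_{h,k}$.
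- For each $j\in[d]$, the *slack* is the two-probe relation with measure
$$z_{h,j}=\mathbb E^{\pi^{(h)}}[\Delta_h(\tau_h,-j)\,\delta_{s_h}]-K\,\mathbb E^{\pi^{(h-1)}}[\Delta_{h-1}(\tau_{h-1},(x_{h-1},a_{h-1},j))\,\delta_{s_h}].$$

Here $\Delta_h(\tau,-j)$ abbreviates $\Delta_h(\tau,(x,a,-j))$, which does not depend on $(x,a)$. A slack has weight at most $4BK$. Pairing its measure with functions bounded by $1$ and applying Lemma 5 gives
$$\|z_{h,j}\|_1\le12Kd^2\zeta\le1.\tag{6}$$

**Certificates.** Fix a hypothesis $(\pi,w)$. For $\tau\in\mathcal T_h$, $v\in\mathcal V_h$ and $j\in[d]$, define
$$\begin{aligned}\operatorname{In}_j(\tau,v)&=w_{h,j}(\tau)\,v,\\ \operatorname{Rew}(\tau,v)&=\sum_{s,a}v(s)\,\pi(a\mid\tau,o_h(s))\,r_h(s,a),\\ \operatorname{Out}_j(\tau,v)&=\sum_{s,a}v(s)\,F_h(\tau,(o_h(s),a,j))\,T_h(\cdot\mid s,a)\qquad(h<H).\end{aligned}$$
These maps are linear in $v$ and have norm at most $1$. If $v$ is the measure of a source $(\rho^{(h)},\omega)$, all three are accessible from episodes of $\rho^{(h)}$:

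- $\operatorname{In}_j$ is the measure of the step-$h$ probe with function $w_{h,j}(\tau)\,\omega(\tau_h)$.
- $\operatorname{Out}_j$ is the measure of the step-$(h+1)$ probe with function $K\omega(\tau_h)F_h(\tau,(x_h,a_h,j))$.
- $\operatorname{Rew}$ is $K$ times the mean of $\omega(\tau_h)\,\pi(a_h\mid\tau,x_h)\,r_h$.

In these expressions, $\tau_h$ is the observed history and $\tau$ is the fixed history supplied to $\pi$.

For each $h\ge2$, a certificate has a list $I_h$ of at most $Ld$ items. An item consists of a coefficient $c\in(B/L)\Gamma$, a history $\tau\in\mathcal T_h$ and a step-$h$ source from the pool. The list $I_1$ has one item, with coefficient $1$, the empty history and the source $(\pi_0^{(1)},1)$. Let $\operatorname{In}_{h,j}$, $\operatorname{Out}_{h,j}$ and $\operatorname{Rew}_h$ be the $c$-weighted sums of the three maps over $I_h$.

For each $h\ge2$ and $j$, the certificate also specifies a combination $Z_{h,j}$ of at most $d$ step-$h$ slacks from the pool, with coefficients in $\Gamma$. It is accepted if Algorithm 2 accepts all the relations
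$$\operatorname{Out}_{h-1,j}-\operatorname{In}_{h,j}-Z_{h,j}.\tag{7}$$
Their weights are at most $2Bd(K+1)+8BdK\le W$. The predicted value is the empirical version of $\sum_h\operatorname{Rew}_h$.

Let $M$ bound the number of relations and reward means for one policy in one round, over all $w\in\mathcal W_\pi$. Then $\log M\le\operatorname{poly}(d,H,K,1/\varepsilon,\log(Nm))$. With $\ell$ and $n_0$ defined from $M$ as before, (E1)–(E3) hold except with probability $\delta/4$. By (E3), every predicted value is within $HW\alpha\le\varepsilon/8$ of $\sum_h\operatorname{Rew}_h$.

**The best policy has a high score.** Take $w$ and $f$ from Lemma 3 for $\pi^\star$, and consider an accepted certificate for $(\pi^\star,w)$. Put
$$X_h=\sum_jf_{h,j}(\operatorname{In}_{h,j}),\qquad Y_h=\sum_jf_{h+1,j}(\operatorname{Out}_{h,j})\ \ (h<H),\qquad Y_H=0.$$
The absolute coefficients in $I_h$ sum to at most $2Bd$, and source measures have norm at most $1$. Applying (1) on both sides of the Bellman equation for each item gives
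$$|X_h-\operatorname{Rew}_h-Y_h|\le4Bd\xi.$$
Also, $|X_1-V^{\pi^\star}|\le\xi$ by (1). By (E2) and (6),
$$|Y_{h-1}-X_h|\le dH\big(5W\alpha/\gamma+24Kd^3\zeta\big).$$
Summing over $h$ yields
$$\Big|V^{\pi^\star}-\sum_h\operatorname{Rew}_h\Big|\le5BdH\xi+dH^2\big(5W\alpha/\gamma+24Kd^3\zeta\big)=\frac{3\varepsilon}{25}\le\frac\varepsilon8.$$
Thus the score of $(\pi^\star,w)$ is always at least $V^{\pi^\star}-\varepsilon/4$.

**Some selected hypothesis is not overrated.** At each step, apply Lemma 2 separately to the source measures and to the slack measures. In some round $t\le R$, all source measures of the selected hypothesis $(\pi,w)$ are covered by earlier sources, and all its slack measures are covered by earlier slacks.

First form the ideal lists $\{(B/L,\tau^k,v_{h,k})\}_{k\le L}$ for $h\ge2$, using this hypothesis's own skeletons, and keep $I_1$ as above. By (2), the resulting sums are
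$$\begin{aligned}\operatorname{In}^\circ_{h,j}&=\mathbb E^\pi[w_{h,j}(\tau_h)\delta_{s_h}]-\mathbb E^{\pi^{(h)}}[\Delta_h(\tau_h,-j)\delta_{s_h}],\\ \operatorname{Out}^\circ_{h,j}&=\mathbb E^\pi[w_{h+1,j}(\tau_{h+1})\delta_{s_{h+1}}]-K\,\mathbb E^{\pi^{(h)}}[\Delta_h(\tau_h,(x_h,a_h,j))\delta_{s_{h+1}}],\\ \operatorname{Rew}^\circ_h&=\mathbb E^\pi[r_h]-K\,\mathbb E^{\pi^{(h)}}[\Delta_h(\tau_h,(x_h,a_h,0))\,r_h].\end{aligned}$$
Therefore $\operatorname{Out}^\circ_{h-1,j}-\operatorname{In}^\circ_{h,j}-z_{h,j}=0$ exactly. By Lemma 5, $|\operatorname{Rew}^\circ_h-\mathbb E^\pi[r_h]|\le6Kd^2\zeta$.

Now replace each $v_{h,k}$ and $z_{h,j}$ by its covering combination. The result is a certificate that was available in round $t$. The replacement changes each of the three sums by at most $3Bd\kappa$, and each slack by at most $3d\kappa$. Every relation (7) consequently has a measure of norm at most $9Bd\kappa\le W/(22m)$. By (E1), the certificate is accepted. Moreover,
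$$\Big|V^\pi-\sum_h\operatorname{Rew}_h\Big|\le H(6Kd^2\zeta+3Bd\kappa)\le\varepsilon/8.$$
The score of $(\pi,w)$ is thus at most $V^\pi+\varepsilon/4$. It is the largest score in round $t$, so $V^\pi\ge V^{\pi^\star}-\varepsilon/2$.

The final evaluation loses at most another $\varepsilon/2$, except with probability $\delta/4$. The algorithm uses at most $R^2Hn_0$ episodes for tests and reward estimates, and polynomially many more for the skeletons and the final evaluation. This is the stated bound. The last assertion of the theorem follows from Fact 1. ∎
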